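\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{notations}{Notation}

\title{The minimax error of nested Monte-Carlo with regression\\ for Lipschitz path-dependent stress tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
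We ask how much regression can improve the nested Monte-Carlo estimation of the expected worst loss among several stress tests. The outer scenario is a Brownian path, the losses are bounded, and their conditional expectations are Lipschitz for the uniform norm. Near ties are controlled by the integrability condition of Alfonsi, Cherchali and Infante Acevedo~\cite{ACI}, with exponent $\eta\in[0,1)$ and a large enough constant. With $J\ge2$ independent outer scenarios and $K\ge1$ inner scenarios for each, we show that the smallest worst-case root mean square error of any estimator has order
$$J^{-1/2}(\log J)^{-3/2}+\Big((\log J)^{3/2}\log(1+K)+\sqrt{K\log J}\Big)^{-(1+\eta)}.$$
The lower bound covers Least Squares Monte-Carlo and neural networks. On this class, the cost $JK\asymp\varepsilon^{-2-2/(1+\eta)}$ obtained in~\cite{ACI} for the nested estimator can therefore be reduced by a factor of order $|\log\varepsilon|^4$, and by no more. We count simulations only: the estimators that attain the rate are not designed for implementation.
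\end{abstract}

\section{Introduction}

An insurer who projects the Solvency Capital Requirement (SCR) with the standard formula has to value its portfolio at a future date under several shocks, and keep the worst outcome. The average of this outcome is
\begin{equation}\label{def_I}
I=\E\left[\max\left\{\E[Y^1|X],\dots,\E[Y^P|X]\right\}\right],
\end{equation}
where $X$ is the history of the market and $Y^p$ is the loss caused by shock~$p$. The usual procedure draws $J$ outer scenarios of $X$ and then $K$ inner scenarios of $Y$ for each. The nested estimator~\cite{GoJu} takes $K$ large and treats each outer scenario separately. Least Squares Monte-Carlo (LSMC), kernel methods and neural networks allow a smaller $K$ by sharing information between outer scenarios~\cite{BDM,HJL,WWZ}.

Following Giles and Goda~\cite{GiGo}, Alfonsi, Cherchali and Infante Acevedo~\cite{ACI} compare these methods with multilevel Monte-Carlo (MLMC). They measure the frequency of near ties by an exponent $\eta>0$. For a precision $\varepsilon$, they obtain a cost $O(\varepsilon^{-2-2/(1+\eta)})$ for the nested estimator and $O(\varepsilon^{-2})$ for the antithetic MLMC estimator. For LSMC with indicator regressors they obtain $O(\varepsilon^{-D-2})$, when $X$ has dimension $D$ and the conditional expectations are Lipschitz for the maximum norm. They argue, with numerical evidence, that the path dependence of a life insurance balance sheet makes regression a poor choice.

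These results are upper bounds for particular estimators. They leave open whether a better regression, possibly combined with a moderate number of inner scenarios, could close the gap with MLMC. We answer this question for the path-dependent version of their Lipschitz class.

Let $G$ be the space of continuous paths $x:[0,1]\to\R^d$ with $x(0)=0$, normed by $\|x\|=\max_{s,i}|x^i(s)|$. On $\R^P$ we write $|y|=\max_p|y^p|$. For $P\ge2$, $\eta\in[0,1)$ and $A\ge P$, let $\cC$ be the set of laws of $(X,Y)$ that satisfy the following assumptions.
\begin{itemize}
\item[(A.1)] $X$ is a standard $d$-dimensional Brownian motion on $[0,1]$, and $Y\in[-1,1]^P$.
\item[(A.2)] $\E[Y|X]=m(X)$, where $|m(x)-m(x')|\le\|x-x'\|$ for all $x,x'\in G$.
\item[(A.3)] $\sum_{p=2}^P\E\big[|m^p(X)-\max_{q<p}m^q(X)|^{-\eta}\big]\le A$.
\end{itemize}
Assumption (A.3) is the condition of~\cite[Theorem 1 and Remark 3]{ACI}. It is void for $\eta=0$. The data consist of independent copies $X_1,\dots,X_J$ of $X$ and, given them, independent variables $Y_{j,k}$, $1\le k\le K$, with the law of $Y$ given $X=X_j$. We study
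\begin{equation}\label{def_R}
\cR(J,K)=\inf_{\widehat I}\ \sup_{\cC}\ \E\big[(\widehat I-I)^2\big]^{1/2},
\end{equation}
where the infimum is over all measurable, possibly randomized, functions of the data.

Our main result, Theorem~\ref{thm_main}, gives the order of $\cR(J,K)$ for all $J\ge2$ and $K\ge1$, when $A$ is large enough. Its main feature is the way in which regression and inner simulation interact. When $K$ is small, their effects multiply: the inner scenarios divide the best error available for $K=1$ by $(\log(1+K))^{1+\eta}$. When $K$ is large, regression no longer changes the order of the error due to the maximum. Thus the answer is not the better of the rates of the two methods taken separately. The reason is that what remains unknown about a Lipschitz functional after $J$ observations has exponential tails at scale $(\log J)^{-3/2}$, while $K$ inner scenarios reveal $K$ moments of it. We prove both sides of this statement. For the lower bound, we build a Lipschitz random field with nearly logistic marginals whose values at the outer scenarios are independent with high probability. For the upper bound, we prove a covering theorem with an exponential moment weighted by the closeness to a tie, and we maximize over polynomial minorants.

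Several ingredients come from earlier work. Moment matching and polynomial bias correction for nonsmooth functionals are due to Lepski, Nemirovski and Spokoiny~\cite{LNS} and Cai and Low~\cite{CaLo}. The scale $(K\log J)^{-1/2}$ was found by Vinayak et al.~\cite{VKVK} for a population of coins, a model without covariates. The rate $1/\log K$ for approximation by polynomials of degree $K$ under an exponential weight is classical; see the survey~\cite{Lub}, and~\cite{BiKl} for a use of it in regression. Dereich, M\"uller-Gronbach and Ritter~\cite{DMR} proved the lower bound $J^{-1/2}(\log J)^{-3/2}$ for the integration of Lipschitz functionals on Wiener space, and we reuse their construction for our first term. Liu~\cite{Liu} obtains sharp logarithmic prediction rates for maps that are Lipschitz for a Hilbert norm, by means of a weighted Hermite expansion. We also use such an expansion. Our condition (A.2) is weaker than Lipschitz continuity for the $L^2$ norm of the path, and it allows dependence on fixing dates or running maxima. To our knowledge, the joint dependence on $J$, $K$ and $\eta$ has not been determined before.

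Section~\ref{Sec_Math} states and proves the theorem, using five lemmas whose proofs are in Appendix~\ref{App}. Section~\ref{Sec_SCR} draws the consequences for the estimators of~\cite{ACI}.

\section{Mathematical analysis of estimators with $J$ outer and $K$ inner scenarios}\label{Sec_Math}

\subsection{The minimax error}

\begin{notations}
\begin{itemize}
\item For $y\in\R^P$, we set $M(y)=\max_py^p$ and $|y|_1=\sum_p|y^p|$. The difference between the largest and the second largest coordinate of $y$ is denoted by $\gamma(y)$.
\item $\mu$ is the law of $X$, $\Phi$ is the standard normal distribution function, and $\|\cdot\|_2$ is the $L^2$ norm.
\item The positive constants $c,C$ may change from line to line and depend only on $d,P,\eta,A$. We write $u\asymp v$ when $cv\le u\le Cv$.
\end{itemize}
\end{notations}

\begin{theorem}\label{thm_main}
Let $d\ge1$, $P\ge2$ and $\eta\in[0,1)$. There is $A_0=A_0(P,\eta)$ such that, for $A\ge A_0$, the error~\eqref{def_R} on the class defined by (A.1)--(A.3) satisfies, for all $J\ge2$ and $K\ge1$,
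\begin{equation}\label{main}
\cR(J,K)\asymp\frac1{\sqrt J(\log J)^{3/2}}+\rho^{1+\eta},\qquad\text{where }\ \frac1\rho=(\log J)^{3/2}\log(1+K)+\sqrt{K\log J}.
\end{equation}
\end{theorem}

\begin{remark}\label{rk_adaptive}
The lower bound applies to any algorithm that draws at most $J$ independent outer scenarios and at most $K$ inner scenarios for each, even with an unequal or adaptive allocation. Indeed, its output is a function of the full data. The bound does not cover algorithms that choose the outer paths themselves.
\end{remark}

\begin{remark}
The examples used for the lower bound depend on a single asset observed at $O(\log J)$ dates. They also have a coordinate equal to zero, as in the interest rate module of the SCR.
\end{remark}

Since $\cR$ is at most one and is nonincreasing in $J$, it suffices to prove the theorem for $J$ larger than a constant. We assume this from now on. Note that $\gamma(y)=|y^p-\max_{q<p}y^q|$ when $p$ is the later of the indices of the two largest coordinates. Hence (A.3) gives
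\begin{equation}\label{gap}
\E[\gamma(m(X))^{-\eta}]\le A.
\end{equation}

\subsection{A lower bound for all estimators}

We need two lemmas, proved in Appendix~\ref{App_lower}. The first gives a random Lipschitz function whose values at distant points say nothing about each other. The second gives two laws for these values that $K$ inner scenarios cannot separate. The standard logistic law has distribution function $1/(1+e^{-x})$, and the torus $\mathbb T^n=(\R/\mathbb Z)^n$ carries the maximum distance.

\begin{lemma}\label{lem_field}
For $n\ge1$, there is a random $64n$-Lipschitz function $\Gamma:\mathbb T^n\to\R$ with the following properties. The law of $\Gamma(u)$ does not depend on $u$ and is within total variation distance $4\cdot2^{-n}$ of the standard logistic law. The values of $\Gamma$ at points with mutual distances greater than $1/4$ are independent.
\end{lemma}

\begin{lemma}\label{lem_pair}
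There are universal positive constants $\kappa,c_0,C_0,n_0$ such that the following holds. Let $n\ge n_0$, $1\le K\le2^n$, and
$$\delta=\frac{n^{-3/2}}{800},\qquad \ell=\kappa\big(\log(1+K)+\delta\sqrt{Kn}\big),\qquad\lambda=\frac\delta\ell.$$
There are two symmetric laws $\nu_0,\nu_1$ such that:
\begin{itemize}
\item[(i)] $\nu_i$ is the image of the standard logistic law by a $3\delta$-Lipschitz map $T_i:\R\to[-1/8,1/8]$;
\item[(ii)] $\left|\int\xi^+\,d(\nu_0-\nu_1)\right|\ge2c_0\lambda$ and $\int\xi^2\,d|\nu_0-\nu_1|\le C_0\lambda^2$;
\item[(iii)] for $a\in[0,3/8]$, draw $\xi\sim\nu_i$ and then $K$ conditionally independent signs with mean $a+\xi$. The laws of these $K$ signs for $i=0$ and $i=1$ are within total variation distance $2^{-n}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_main}]
In all our examples, $Y^1=0$, $\E[Y^2|X]=f(X)$ and $Y^p=-1$ for $p\ge3$. Then $I=\E[f(X)^+]$, and the sum in (A.3) is at most $\E[|f(X)|^{-\eta}]+P-2$.

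\emph{The first term.} We follow~\cite{DMR}. Choose $n$ with $2J\le2^n<4J$ and set $Z_k(x)=\sqrt n\,(x^1(k/n)-x^1((k-1)/n))$. Attach independent uniform signs to the $2^n$ orthants of $\R^n$, and let $e(x)$ be the sign of the orthant containing $Z(x)$. We take $Y^2=f(X)$, with
$$f(x)=\frac12+e(x)b(x),\qquad b(x)=\frac1{4\sqrt n}\min\Big\{\frac1n,|Z_1(x)|,\dots,|Z_n(x)|\Big\}.$$
As $b$ vanishes on the boundaries of the orthants, $f$ is $1$-Lipschitz. It lies in $[1/4,3/4]$, so the model is in $\cC$ if $A\ge P+2$. We have $\E[b(X)]\ge\frac14n^{-3/2}\Pb(|Z_1|\ge1/n)^n\ge cn^{-3/2}$. At least $2^{n-1}$ orthants are not visited by the data. The conditional variance of $I$ given the data is thus at least $2^{-n-1}\E[b(X)]^2$, and $\cR(J,K)\ge cJ^{-1/2}(\log J)^{-3/2}$.

\emph{The two priors.} For $K>J^2$ the first term of~\eqref{main} dominates, so we assume $K\le J^2$. We apply Lemmas~\ref{lem_field} and~\ref{lem_pair} with $n=\lceil10\log_2J\rceil$. Then $\lambda\asymp\rho\ge c/(J\log J)$. Let $t_k=\frac12+\frac k{2n}$ and
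$$V(x)=\Phi\big(\sqrt2\,x^1(1/2)\big),\qquad U_k(x)=\Phi\big(\sqrt{2n}\,(x^1(t_k)-x^1(t_{k-1}))\big),\quad1\le k\le n.$$
The variables $V(X)$ and $U(X)$ are independent and uniform on $[0,1]$ and $\mathbb T^n$. The maps $V$ and $U$ are Lipschitz with constants $1$ and $2\sqrt n$. For $i\in\{0,1\}$, $\alpha=\lambda^\eta/2$ and a number $\zeta\in[0,c_0\lambda]$ chosen below, we set
$$f_i(x)=T_i\big(\Gamma(U(x))\big)+a(V(x)),\qquad a(v)=\zeta+\tfrac14(v-\alpha)^+\in[0,3/8].$$
Then $|f_i|\le1/2$, and the Lipschitz constant of $f_i$ is at most $384\delta n^{3/2}+1/4<1$. Under prior $i$, we draw $\Gamma$ and let $Y^2$ be a sign with conditional mean $f_i(X)$.

For every real $\xi$, the average of $|\xi+\zeta|^{-\eta}$ over $\zeta\in[0,c_0\lambda]$ is at most $2(c_0\lambda)^{-\eta}/(1-\eta)$. By Fubini's theorem, we can fix a deterministic $\zeta$ such that
$$\sum_{i=0,1}\E\big[|T_i(\Gamma(u))+\zeta|^{-\eta}\big]\le\frac{4(c_0\lambda)^{-\eta}}{1-\eta}.$$
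Also, $\int_\alpha^1|\xi+a(v)|^{-\eta}dv\le8/(1-\eta)$ for $|\xi|\le1/8$. The prior mean of $\int|f_i|^{-\eta}d\mu$ is therefore at most $(2c_0^{-\eta}+8)/(1-\eta)$. By Markov's inequality, for a suitable $A_0(P,\eta)$, each prior gives probability at least $0.99$ to $\cC$.

\emph{The values of $I$ are separated.} Let $\bar I_i$ be the mean of $I$ under prior $i$. It is within $4\cdot2^{-n}$ of $\int_0^1\int(\xi+a(v))^+\nu_i(d\xi)dv$. For $v\le\alpha$, property (ii) gives
$$\Big|\int(\xi+\zeta)^+\,d(\nu_0-\nu_1)\Big|\ge2c_0\lambda-\zeta\ge c_0\lambda.$$
For $v>\alpha$, we may replace the positive part by the negative part, because $\nu_0$ and $\nu_1$ have the same mean. Since $\int_\alpha^1(\xi+a(v))^-dv\le2\xi^2$ and $\eta<1$, we obtain
$$\Delta:=|\bar I_0-\bar I_1|\ge c_0\alpha\lambda-2C_0\lambda^2-8\cdot2^{-n}\ge c\rho^{1+\eta}.$$
Two independent uniform points of $\mathbb T^n$ are within distance $1/4$ with probability $2^{-n}$. By the independence in Lemma~\ref{lem_field}, the variance of $I$ under each prior is thus at most $2^{-n}$.

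\emph{The data do not identify the prior.} The outer scenarios have the same law under both priors. With probability at least $1-J^22^{-n}$, the points $U(X_j)$ have mutual distances greater than $1/4$. Given such outer scenarios, the $J$ rows $(Y_{j,k})_{k\le K}$ are independent under each prior. By Lemma~\ref{lem_field} and (iii), the two laws of a row are within distance $9\cdot2^{-n}$. The two laws of the data are therefore within distance $(J^2+9J)2^{-n}\le1/2$, so the two error probabilities of any test add up to at least $1/2$.

Let $\widehat I$ have mean square error at most $R^2$ on $\cC$. Consider the test that selects the $\bar I_i$ nearest to $\widehat I$. By Chebyshev's inequality, its error probability under each prior is at most $0.01+16(R^2+2^{-n})/\Delta^2$. As $2^{-n}\le J^{-10}$ is negligible compared with $\Delta^2$, we conclude that $R\ge c\Delta$.
\end{proof}

\subsection{A regression estimator for few inner scenarios}\label{subsec_reg}

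The next three lemmas are proved in Appendix~\ref{App_upper}. The first provides a finite family of candidates for $m$. The weight $\omega$ makes its bound useful on the small set where two shocks nearly tie.

\begin{lemma}\label{lem_net}
Let $n$ be a large enough integer, $\delta=6n^{-3/2}$ and $\omega(y)=\max\{\gamma(y),\delta\}^{-\eta}$. There is a finite family $\cG$ of continuous functions $G\to[-1,1]^P$, with $\log|\cG|\le e^{Cn}$, such that for every model in $\cC$ some $g\in\cG$ satisfies
\begin{equation}\label{net}
\E\left[\omega(g(X))\exp\left(\min\left\{\frac{|m(X)-g(X)|}\delta,n\right\}\right)\right]\le C.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem_smooth}
For $\theta>0$, there is a smooth function $M_\theta:\R^P\to\R$ such that $0\le M_\theta-M\le C\theta\min\{1,\theta/\gamma\}$ and
\begin{equation}\label{deriv}
\big|D^kM_\theta(y)[h_1,\dots,h_k]\big|\le|h_1|\prod_{i=2}^k\frac{|h_i|_1}\theta,\qquad k\ge1.
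\end{equation}
In particular, by~\eqref{gap}, $0\le\E[M_\theta(m(X))]-I\le C\theta^{1+\eta}$ on $\cC$.
\end{lemma}

\begin{lemma}\label{lem_minorant}
Let $\delta>0$ and let $r\ge4$ be even. There is $\theta\in(0,24P\delta/\log r]$ such that, for every $y_0\in\R^P$, a polynomial $Q_{y_0}$ of degree at most $r$, with coefficients continuous in $y_0$, satisfies
$$0\le M_\theta(y)-Q_{y_0}(y)\le\frac{C\delta}{r^3}\left(1+\frac{|y-y_0|}{r\delta}\right)^r,\qquad y\in\R^P.$$
\end{lemma}

For the rest of this section, we apply Lemma~\ref{lem_net} with $n=\lfloor c_1\log J\rfloor$, where $c_1\in(0,1]$ is small enough that $\log|\cG|\le\sqrt J$. Thus $\delta\asymp(\log J)^{-3/2}$. If $K\ge4$, let $r$ be the largest even integer not exceeding $\min\{K,\sqrt n\}$. For $g\in\cG$, let $p_g(x)$ be the first index of a largest coordinate of $g(x)$, and set
$$q_g(x,y)=\begin{cases}Q_{g(x)}(y)&\text{if $K\ge4$ and }\gamma(g(x))<r\delta,\\ y^{p_g(x)}&\text{otherwise.}\end{cases}$$
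This is a polynomial in $y$ of degree at most $K$. In $q_g(X_j,\cdot)$, replace each monomial $y^{p_1}\cdots y^{p_k}$, $p_1\le\dots\le p_k$, by $Y_{j,1}^{p_1}\cdots Y_{j,k}^{p_k}$. The resulting variable $\widehat q_{g,j}$ has mean $I_g=\E[q_g(X,m(X))]$. We define
$$\widehat I^{reg}=\max_{g\in\cG}\frac1J\sum_{j=1}^J\widehat q_{g,j}.$$
The LSMC estimator of~\cite{ACI} for~\eqref{def_I} has the same form: it maximizes the empirical mean of $Y^{p(X)}$ over the rules $p(\cdot)$ that are constant on each cell.

\begin{proposition}\label{prop_reg}
On $\cC$, we have $\|\widehat I^{reg}-I\|_2\le C\big((\log J)^{3/2}\log(1+\min\{K,\log J\})\big)^{-(1+\eta)}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem_minorant}, $|Q_{g(x)}|\le(Cn)^{2r}$ on $[-1,1]^P$. The sum of the absolute coefficients of a polynomial of degree $r$ is at most $C^r$ times its supremum on this cube, as one sees by expanding it in products of Legendre polynomials. Hence $|\widehat q_{g,j}|\le\exp(C\sqrt n\log n)\le J^{1/8}$. Hoeffding's inequality and a union bound give
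$$\big\|\widehat I^{reg}-\max_gI_g\big\|_2\le CJ^{1/8}\sqrt{\log(2|\cG|)/J}\le CJ^{-1/8},$$
which is negligible. It remains to compare $\max_gI_g$ with $I$.

If $K\le3$, then $q_g(x,\cdot)\le M$ and $I_g\le I$ for all $g$. If $K\ge4$, then $q_g(x,\cdot)\le M_\theta$, and Lemma~\ref{lem_smooth} gives $I_g\le I+C(\delta/\log r)^{1+\eta}$ for all $g$.

For the other direction, take $g$ satisfying~\eqref{net}. We omit the argument $X$ and set $t=|m-g|/\delta\le n^{3/2}$. We have $M(m)-m^{p_g}\le(2\delta t-\gamma(g))^+$. When the right-hand side is positive, $\omega(g)\delta^\eta(1+2t)^\eta\ge1$. Therefore
\begin{equation}\label{linear}
M(m)-m^{p_g}\le\delta^{1+\eta}\omega(g)(1+2t)^2\,\ind_{2\delta t>\gamma(g)}.
\end{equation}
Since $(1+2t)^4\le Ce^{\min\{t,n\}}$, we get $I-I_g\le C\delta^{1+\eta}$ when $K\le3$.

Let $K\ge4$. On $\{\gamma(g)\ge r\delta\}$, the indicator in~\eqref{linear} is at most $(2t/r)^2$. On $\{\gamma(g)<r\delta\}$, we have $1\le(r\delta)^\eta\omega(g)$, and we use Lemma~\ref{lem_minorant} together with $M\le M_\theta$. Here $(1+t/r)^r\le e^{\min\{t,n\}}$, because $r\le\sqrt n$ and $t\le n^{3/2}$. On both events,
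$$M(m)-q_g(X,m)\le C\delta^{1+\eta}r^{-2}\omega(g)e^{\min\{t,n\}}.$$
By~\eqref{net}, $I-I_g\le C\delta^{1+\eta}r^{-2}\le C(\delta/\log r)^{1+\eta}$. Finally, $\log r\asymp\log(1+\min\{K,\log J\})$.
\end{proof}

\subsection{A corrected nested estimator for many inner scenarios}

We now set $r=\lceil\log J\rceil$ and assume $K\ge2r$. For one outer scenario $X$, let $\bar Y_0$ be the mean of the first $\lfloor K/2\rfloor$ inner scenarios. Let $\bar Y_1,\dots,\bar Y_r$ be the means of $r$ further disjoint blocks of size $\lfloor K/(2r)\rfloor$. By Hoeffding's inequality, we can fix $\sigma=C\sqrt{r/K}$ such that
\begin{equation}\label{blocks}
\E\big[|\bar Y_0-m(X)|_1^{2r}\,\big|\,X\big]\le\sigma^{2r},\qquad\E\big[|\bar Y_k-m(X)|_1^2\,\big|\,X\big]\le\sigma^2,\quad1\le k\le r.
\end{equation}
With $\theta=100\sigma/r\asymp(K\log J)^{-1/2}$, we define
$$S=\sum_{k=0}^{r-1}\frac1{k!}D^kM_\theta(\bar Y_0)[\bar Y_1-\bar Y_0,\dots,\bar Y_k-\bar Y_0].$$
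Let $S_j$ be this variable for scenario $j$, and let $\widehat M_j=M(K^{-1}\sum_kY_{j,k})$. Regression now serves only to build a control variate. With $J'=\lfloor J/2\rfloor$, let $\widehat g$ minimize $\sum_{j\le J'}(\widehat M_j-M(g(X_j)))^2$ over $\cG$, and set
$$\widehat I^{cv}=\int M(\widehat g)\,d\mu+\frac1{J-J'}\sum_{j>J'}\big(S_j-M(\widehat g(X_j))\big).$$

\begin{proposition}\label{prop_cv}
If $K\ge2\lceil\log J\rceil$, then on $\cC$ we have $\|\widehat I^{cv}-I\|_2\le CJ^{-1/2}(\log J)^{-3/2}+C(K\log J)^{-(1+\eta)/2}$.
\end{proposition}

\begin{proof}
Given $X$ and $\bar Y_0$, the mean of $S$ is the Taylor polynomial of order $r-1$ of $M_\theta$ at $\bar Y_0$, evaluated at $m(X)$. By~\eqref{deriv} and~\eqref{blocks}, the mean absolute remainder is at most $\theta(\sigma/\theta)^r/r!\le\theta(e/100)^r\le CJ^{-3}$. Hence $|\E[S]-I|\le C\theta^{1+\eta}+CJ^{-3}$.

By conditional independence and Minkowski's inequality,
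$$\E\Big[\prod_{i=1}^k|\bar Y_i-\bar Y_0|_1^2\Big]\le\E\big[(\sigma+|\bar Y_0-m(X)|_1)^{2k}\big]\le(2\sigma)^{2k},\qquad k\le r.$$
The term of order $k\ge1$ in $S$ thus has $L^2$ norm at most $\theta(r/50)^k/k!$, and
$$\|S-M(m(X))\|_2\le\sigma+C\theta+\theta e^{r/50}\le CJ^{1/40}K^{-1/2}.$$

Since $\omega\ge1/2$ on the cube, \eqref{net} gives $\E[|m(X)-g(X)|^2]\le C\delta^2$ for some $g\in\cG$. We also have $\E[(\widehat M_j-M(m(X_j)))^2]\le P/K$. The squared losses that define $\widehat g$ are bounded by $4$, so the largest deviation over $\cG$ of their empirical means has expectation at most $CJ^{-1/4}$. For a new scenario $X$, it follows that
$$\E\big[(M(m(X))-M(\widehat g(X)))^2\big]\le C(\delta^2+K^{-1}+J^{-1/4})\le C(\delta^2+K^{-1}).$$
Given the first $J'$ scenarios and their inner samples, $\widehat I^{cv}$ has mean $\E[S]$. Therefore
$$\E[(\widehat I^{cv}-I)^2]\le C\theta^{2+2\eta}+\frac{C\delta^2}J+\frac{CJ^{1/20}}{JK}.$$
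If $K\ge J^{1/10}$, the last term is at most $C\delta^2/J$. Otherwise it is at most $CJ^{-19/20}\le C(K\log J)^{-2}\le C\theta^{2+2\eta}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_main}]
If $\sqrt{K\log J}\ge(\log J)^{3/2}\log(1+K)$, then $K\ge2\lceil\log J\rceil$ and Proposition~\ref{prop_cv} gives the result. Otherwise $K<(\log J)^2\log^2(1+K)$, which forces $K\le(\log J)^3$. Then $\log(1+K)\asymp\log(1+\min\{K,\log J\})$, and Proposition~\ref{prop_reg} gives the result.
\end{proof}

\section{Consequences for the calculation of the SCR}\label{Sec_SCR}

We now translate Theorem~\ref{thm_main} into simulation budgets.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm_main}, let $\varepsilon>0$ be small enough and set $\varepsilon_\eta=\varepsilon^{1/(1+\eta)}$.
\begin{itemize}
\item[(i)] Uniformly in $K\ge1$, the smallest $J$ such that $\cR(J,K)\le\varepsilon$ satisfies
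$$\log J\asymp|\log\varepsilon|+\min\left\{\frac1{(\varepsilon_\eta\log(1+K))^{2/3}},\ \frac1{K\varepsilon_\eta^2}\right\}.$$
\item[(ii)] Fix $q>0$. If $J\le\varepsilon^{-q}$ and $\cR(J,K)\le\varepsilon$, then $K\ge c_q\varepsilon_\eta^{-2}/|\log\varepsilon|$. Here $c_q>0$ and the threshold on $\varepsilon$ also depend on $q$.
\item[(iii)] $\min\{JK:\cR(J,K)\le\varepsilon\}\asymp\varepsilon^{-2-\frac2{1+\eta}}|\log\varepsilon|^{-4}$.
\end{itemize}
\end{corollary}

\begin{proof}
By~\eqref{main}, $\cR(J,K)\le\varepsilon$ implies
\begin{equation}\label{budget}
J\ge c\,\varepsilon^{-2}|\log\varepsilon|^{-3}\quad\text{and}\quad\max\big\{(\log J)^{3/2}\log(1+K),\sqrt{K\log J}\big\}\ge c/\varepsilon_\eta.
\end{equation}
Conversely, these inequalities with a large constant in place of $c$ imply $\cR(J,K)\le\varepsilon$. Solving them for $\log J$ gives (i). For (ii), we may assume $K\le\varepsilon^{-2}$. The first term of the maximum is then $O(|\log\varepsilon|^{5/2})$, so the second must be at least $c/\varepsilon_\eta$. The lower bound in (iii) is obvious if $J>\varepsilon^{-4}$, and otherwise follows from (ii) and~\eqref{budget}. For the upper bound, take $J=\lceil C\varepsilon^{-2}|\log\varepsilon|^{-3}\rceil$ and $K=\lceil C\varepsilon_\eta^{-2}/|\log\varepsilon|\rceil$.
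\end{proof}

Each part bears on one of the methods compared in~\cite{ACI}.
\begin{itemize}
\item \emph{Regression.} With one inner scenario, as in the LSMC and neural network estimators of~\cite{ACI}, the best method needs $\log J\asymp\varepsilon^{-2/(3(1+\eta))}$. Using $K$ inner scenarios at first only divides $\log J$ by $(\log(1+K))^{2/3}$. By (i), this remains so until $K$ reaches the order $\varepsilon_\eta^{-4/3}|\log\varepsilon|^{2/3}$.
\item \emph{MLMC.} The estimator of~\cite[Theorem 4]{ACI} uses $K_02^L$ inner scenarios at its finest level, with $L=\lceil\frac2{1+\eta}\log_2(1/\varepsilon)\rceil$. By (ii) and Remark~\ref{rk_adaptive}, for fixed $K_0$ and at polynomial cost, $L$ cannot be lowered by more than $\log_2|\log\varepsilon|+O(1)$. This holds whatever extrapolation weights or regression-based control variates are computed from the samples.
\item \emph{Nested Monte-Carlo.} By (iii), the exponent of the cost in~\cite[Theorem 1]{ACI} is optimal among all estimators that use the same number of inner scenarios for each outer scenario. Reaching the MLMC cost $O(\varepsilon^{-2})$ therefore requires an unequal allocation.
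\end{itemize}
These are worst-case statements on $\cC$. We do not claim that the particular balance sheet model of~\cite{ACI} belongs to $\cC$, and regression may do much better on a model with additional structure.

\appendix
\section{Technical proofs for Theorem~\ref{thm_main}}\label{App}

\subsection{Preliminary results}

For $w:G\to\R$, we write $|\nabla w|(x)=\limsup_{x'\to x}|w(x')-w(x)|/\|x'-x\|$.

\begin{lemma}\label{lem_proj}
For $n\ge1$, there is an orthogonal projection $\Pi$ in $L^2(\mu)$ of rank at most $e^{Cn}$ such that every bounded Lipschitz function $w$ satisfies
$$\|w-\Pi w\|_2^2\le n^{-3/2}\int|w|\,|\nabla w|\,d\mu.$$
\end{lemma}

\begin{proof}
Let $h:\R\to\R$ be bounded and Lipschitz, with coefficients $h_k$ in the orthonormal Hermite basis. Let $Z,Z'$ be independent standard normal variables and $Z_\alpha=Z\cos\alpha+Z'\sin\alpha$. We use the inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ and differentiate $(h|h|)(Z_\alpha)$ in $\alpha$. As $dZ_\alpha/d\alpha$ is standard normal and independent of $Z_\alpha$, we get
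$$\sum_k(1-\cos^k\alpha)h_k^2=\tfrac12\E[(h(Z_\alpha)-h(Z))^2]\le2\alpha\,\E[|hh'|(Z)].$$
The choice $\alpha=N^{-1/2}$ gives $\sum_{k\ge N}h_k^2\le6N^{-1/2}\E[|hh'|(Z)]$. Summing over dyadic blocks yields
\begin{equation}\label{oned}
\sum_kk^{1/4}h_k^2\le C\,\E[|hh'|(Z)].
\end{equation}

Write the L\'evy--Ciesielski expansion as $X=\sum_{j\ge0}\sum_{i\in\Lambda_j}Z_ie_i$. Here the $Z_i$ are independent standard normal variables, $|\Lambda_j|\le d2^j$, and $\|\sum_{i\in\Lambda_j}\pm e_i\|\le2^{-j/2}$ for all signs. By Rademacher's theorem in the coordinates of $\Lambda_j$, we have $\sum_{i\in\Lambda_j}|\partial_{Z_i}w|\le2^{-j/2}|\nabla w|$ almost surely. Let $w_{\mathbf k}$ be the coefficients of $w$ in the product Hermite basis, indexed by finitely supported sequences $\mathbf k=(k_i)$. Set
$$c_j=\min\{2^j/n,(2^j/n)^{1/4}\},\qquad N(\mathbf k)=\sum_jc_j\sum_{i\in\Lambda_j}k_i^{1/4}.$$
We apply~\eqref{oned} in each coordinate. Since $\sum_jc_j2^{-j/2}\le Cn^{-1/2}$, there is a constant $C_1$ such that
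$$\sum_{\mathbf k}N(\mathbf k)w_{\mathbf k}^2\le C_1n^{-1/2}\int|w|\,|\nabla w|\,d\mu.$$
The projection on the basis elements with $N(\mathbf k)\le C_1n$ thus satisfies the required inequality. Its rank is at most
$$e^{C_1n}\sum_{\mathbf k}e^{-N(\mathbf k)}\le e^{C_1n}\prod_j\varphi(c_j)^{d2^j},\qquad\varphi(s)=\sum_{k\ge0}e^{-sk^{1/4}}.$$
We have $\varphi(s)\le25s^{-4}$ for $s\le1$ and $\varphi(s)\le1+Ce^{-s/2}$ for $s\ge1$. Hence
$$\sum_j2^j\log\varphi(c_j)\le\sum_{2^j\le n}2^j\log\big(25(n2^{-j})^4\big)+C\sum_{2^j>n}2^je^{-(2^j/n)^{1/4}/2}\le Cn.\qedhere$$
\end{proof}

The next lemma is an energy increment argument, close in spirit to correlation rounding~\cite{BRS}.

\begin{lemma}\label{lem_select}
Let $\Pi$ be an orthogonal projection of rank $D\ge1$ in $L^2(\mu)$. Let $\Psi^1,\dots,\Psi^P$ be antisymmetric $Q\times Q$ matrices with entries bounded by $H>0$, and let $v_1,\dots,v_N:G\to\{1,\dots,Q\}$ be measurable. If $\log N\ge1+16P^2D^2H^2Q$, there are $a\ne b$ such that $\|\Pi[\Psi^p(v_a,v_b)]\|_2\le1$ for all $p$.
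\end{lemma}

\begin{proof}
Let $\tau=(16P^2D^2H^2Q)^{-1}$. The functions $U_a=(\ind_{v_a=q})_{q\le Q}$ are unit vectors of $L^2(\mu;\R^Q)$. For a nonempty set $S$ of indices, let $\bar U_S$ be their mean over $S$. Choose $S$ to maximize $\|\bar U_S\|^2+\tau\log|S|$, and write $\bar U=\bar U_S$. Comparison with the full set gives $\log|S|\ge\log N-1/\tau\ge1$.

Split $S$ into two nonempty parts $S',S''$ with proportions $\pi,1-\pi$. By maximality, $\|\bar U_{S'}\|^2-\|\bar U\|^2\le-\tau\log\pi$, and similarly for $S''$. Averaging these inequalities gives
$$\pi\|\bar U_{S'}-\bar U\|^2+(1-\pi)\|\bar U_{S''}-\bar U\|^2\le\tau\log2\le\tau.$$
Given a vector $e$, we split according to the sign of $\langle U_a-\bar U,e\rangle$. For $a$ uniform in $S$, we obtain
\begin{equation}\label{flat}
\E\big[|\langle U_a-\bar U,e\rangle|\big]\le\sqrt\tau\,\|e\|.
\end{equation}
(If one part is empty, the left-hand side is zero.)

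Let $f_1,\dots,f_D$ be an orthonormal basis of the range of $\Pi$, and let $B_{p,l}(U,U')=\int f_l\,U^\top\Psi^pU'\,d\mu$. By antisymmetry, $B_{p,l}(\bar U,\bar U)=0$, so that
$$B_{p,l}(U_a,U_b)=B_{p,l}(U_a-\bar U,U_b)-B_{p,l}(U_b-\bar U,\bar U).$$
Both $U_b$ and $\bar U$ take values in the probability simplex. The linear forms $B_{p,l}(\cdot,U_b)$ and $B_{p,l}(\cdot,\bar U)$ therefore have norm at most $H\sqrt Q$. For $a,b$ independent and uniform in $S$, \eqref{flat} gives
$$\E\Big[\sum_{p,l}|B_{p,l}(U_a,U_b)|\Big]\le2PDH\sqrt{Q\tau}=\tfrac12.$$
As $\Pb(a\ne b)\ge1/2$, the sum is at most one for some $a\ne b$. Its terms are the absolute values of the coefficients of the functions $\Pi[\Psi^p(v_a,v_b)]$.
\end{proof}

\subsection{Lemmas for the lower bound}\label{App_lower}

\begin{proof}[Proof of Lemma~\ref{lem_field}]
Take a Poisson process of intensity $8^n$ on $\mathbb T^n$. Let $D(u)$ be the distance from $u$ to its nearest point (infinite if there is none), truncated to the interval $[1/32,1/8]$. Let $D'$ be an independent copy of $D$, and set $\Gamma=n\log(D/D')$. This function is $64n$-Lipschitz. Its value at $u$ depends only on the points within distance $1/8$ of $u$, which gives the independence.

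A ball of radius $s\le1/8$ has volume $(2s)^n$. Thus $(16D(u))^n$ has the law of a standard exponential variable truncated to $[2^{-n},2^n]$. The truncation acts with probability at most $2\cdot2^{-n}$. The logarithm of the ratio of two independent standard exponential variables is standard logistic, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_pair}]
All constants in this proof are universal. We choose $\kappa\ge20$ large first, and then $n_0$ large. Let $B=1/(8\delta)=100n^{3/2}$.

\emph{An oscillating function with exponential tails.} Fix a smooth probability density $\chi$ supported in $[1,2]$, and set
$$s_0(u)=\int\chi(\tau)\cos(\tau u)\,d\tau,\qquad W(z)=\frac{\int_\R e^{iz\tau-\cosh\tau}d\tau}{\int_\R e^{-\cosh\tau}d\tau},\qquad s(x)=\ell s_0(\ell x)W(x)\ind_{|x|\le B}.$$
The function $s_0$ is an even Schwartz function. Inserting a factor $e^{-\epsilon|u|}$ and letting $\epsilon\to0$, we find
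\begin{equation}\label{kink}
\int|u|s_0(u)\,du=-2\int\chi(\tau)\tau^{-2}d\tau\le-\tfrac12.
\end{equation}
The function $W$ is entire, even and real on $\R$, with $W(0)=1$. Moving its line of integration to $\R\pm i$ and using $\cos1>1/2$, we get $|W(x+iv)|\le Ce^{-|x|}\int\exp(|v||\tau|-e^{|\tau|}/4)\,d\tau$. If $|v|\le e^{\ell/4}/8$, then $|v|(|\tau|-\ell/4)\le e^{|\tau|}/8$. Hence
\begin{equation}\label{W}
|W(x+iv)|\le Ce^{-|x|+\ell|v|/4}\qquad\text{for }|v|\le e^{\ell/4}/8.
\end{equation}

Let $0<y\le e^{\ell/4}/8$, and let $F$ be a polynomial with $|F(x+iv)|\le He^{|x|/2+\ell|v|/4}$ for $|x|\le B$ and $|v|\le y$. For $\tau\in[1,2]$, we compute $\int_{-B}^BF(x)W(x)e^{\pm i\tau\ell x}dx$ along the three other sides of the rectangle of height $\pm y$. On these sides the integrand is bounded by $CHe^{-|x|/2-\ell|v|/2}$. This gives
\begin{equation}\label{contour}
\Big|\int Fs\Big|\le CH\big(\ell e^{-\ell y/2}+e^{-B/2}\big).
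\end{equation}

\emph{A small correction.} For $E\subset\{-1,1\}^K$ and $a\in[0,3/8]$, let $F_E(x)$ be the probability of $E$ for independent signs with mean $a+\delta x$. It is a polynomial of degree at most $K$. We construct an even function $s_1$, supported in $[-1,1]$, such that for all $E$ and $a$,
\begin{equation}\label{correct}
|s_1|\le\ell^{-2},\qquad\int(s-s_1)=0,\qquad\Big|\int F_E\,(s-s_1)\Big|\le2^{-n}.
\end{equation}

Suppose first that $K\le n$. With $L_k$ the Legendre polynomials, take
$$s_1=\ind_{[-1,1]}\sum_{k=0}^K(k+\tfrac12)\Big(\int L_ks\Big)L_k.$$
Then $s-s_1$ is orthogonal to all polynomials of degree at most $K$, which gives the last two properties in~\eqref{correct}. Laplace's integral formula gives $|L_k(z)|\le(1+2|z|)^k$. Thus~\eqref{contour} applies to $L_k$, $k\le K$, with $y=K$ and $H=(4K)^K$. As $|L_k|\le1$ on $[-1,1]$,
$$|s_1|\le C(16K)^K\big(\ell e^{-\ell K/2}+e^{-B/2}\big)\le C\ell e^{-\ell/4}+C(16n)^ne^{-50n^{3/2}}.$$
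Here we used $16K\le(1+K)^5\le e^{\ell/4}$. The first term is at most $\ell^{-2}/2$ when $\kappa$ is large. So is the second when $n$ is large, because $\ell\le\kappa(1+\log(1+n))$.

Suppose now that $K>n$, and take $s_1=\frac12(\int s)\ind_{[-1,1]}$. For $|x|\le B$, the number $z=a+\delta(x+iv)$ has real part in $[-1/2,1/2]$, so
$$|F_E(x+iv)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^K\le\exp(K\delta^2v^2).$$
Let $y=8n/\ell$. Then $y\le n\le e^{\ell/4}/8$ and $K\delta^2y\le8\ell/\kappa^2\le\ell/4$, so~\eqref{contour} applies with $H=1$. Since $\ell\le2^n$ for $n$ large, it gives $|\int F_Es|\le C(\ell e^{-4n}+e^{-B/2})\le4^{-n}$. This includes the case $F_E=1$, and~\eqref{correct} follows.

\emph{The two laws.} Consider the probability density
$$p(x)=c_\ell\Big(1+\frac\ell{1+\ell^2x^2}\Big)e^{-|x|},\qquad\frac1{2+\pi}\le c_\ell\le\frac12.$$
By~\eqref{W} and~\eqref{correct}, $|s-s_1|\le C_2p$ for a constant $C_2\ge1$. Hence $p_i=p+(-1)^i(s-s_1)/(2C_2)$ are even probability densities between $p/2$ and $3p/2$. Let $\nu_i$ be the law of $\delta x$ truncated to $[-1/8,1/8]$, where $x$ has density $p_i$. Then $\nu_0-\nu_1$ is the image of $C_2^{-1}(s-s_1)(x)\,dx$ by $x\mapsto\delta x$, so (iii) follows from~\eqref{correct}.

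The function $e^xp(x)$ decreases on $\R_+$. Thus $\int_x^\infty p_i\le\frac32p(x)\le3p_i(x)$ for $x\ge0$. By symmetry, the distribution function $F_i$ of $p_i$ satisfies $F_i(1-F_i)\le3p_i$ on $\R$. The map $z\mapsto F_i^{-1}(1/(1+e^{-z}))$ is therefore $3$-Lipschitz, which proves (i).

Finally, $\ell\int|x|s(x)dx=\int|u|s_0(u)W(u/\ell)\ind_{|u|\le\ell B}\,du$. As $\ell\to\infty$, this converges to the integral in~\eqref{kink}, uniformly in $B\ge1$. For $\kappa$ large, we deduce that $\int|x|(s-s_1)\le-1/(4\ell)$. We also have $\int x^2|s-s_1|\le C\ell^{-2}$. By symmetry, these bounds give (ii).
\end{proof}

\subsection{Lemmas for the upper bound}\label{App_upper}

\begin{proof}[Proof of Lemma~\ref{lem_net}]
Let $\mathcal M$ be the set of the functions $m$ of the models in $\cC$. For $m,g\in\mathcal M$, set $\Omega=\omega(m)+\omega(g)$. By~\eqref{gap}, $\int\Omega\,d\mu\le2A$. We say that $m$ and $g$ are close if
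$$\int\Omega\exp\big(\min\{|m-g|/\delta,n\}\big)\,d\mu\le2P(8+4A).$$
This relation is reflexive and symmetric. We show that any $N$ elements of $\mathcal M$ with $\log N\ge e^{Cn}$ contain a close pair. It then suffices to take for $\cG$ a maximal family without a close pair.

Let $[u]_n$ be the truncation of $u$ to $[-n,n]$, and set
$$\Psi^p(y,y')=\sqrt{\omega(y)+\omega(y')}\,\sinh\big([(y^p-y'^p)/\delta]_n\big).$$
This function is antisymmetric. Since $\gamma$ is $2$-Lipschitz, $\log\omega$ is $(2/\delta)$-Lipschitz. For $n$ large, $\Psi^p$ is thus bounded by $e^{2n}$ and $e^{2n}$-Lipschitz in each argument. Rounding both arguments to a grid of $[-1,1]^P$ with $Q\le e^{Cn}$ points changes it by at most one. We apply Lemma~\ref{lem_select} to the rounded functions, with the projection of Lemma~\ref{lem_proj}. We get two distinct members $m,g$ of the family such that $\|\Pi[\Psi^p(m,g)]\|_2\le2$ for every $p$.

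Fix $p$ and write $w=\Psi^p(m,g)=\sqrt\Omega\sinh z$, where $z=[(m^p-g^p)/\delta]_n$. Both $\log\Omega$ and $z$ are $(2/\delta)$-Lipschitz on $G$. Hence $|\nabla w|\le3\delta^{-1}\sqrt\Omega\cosh z$. As $\delta=6n^{-3/2}$, Lemma~\ref{lem_proj} gives
$$\int\Omega\sinh^2z\,d\mu=\|\Pi w\|_2^2+\|w-\Pi w\|_2^2\le4+\frac12\int\Omega\cosh^2z\,d\mu.$$
Therefore $\int\Omega\cosh^2z\,d\mu\le8+4A$. We use $e^{|z|}\le2\cosh^2z$ and sum over $p$ to see that $m$ and $g$ are close.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_smooth}]
Let $V$ have independent coordinates with density $\psi(v)$ proportional to $(\sin(v/4)/v)^4$, and set $M_\theta(y)=\E[M(y+\theta V)]$. The vector $V$ is centred and square integrable. If $y^p=M(y)$, then
$$0\le M(y+\theta V)-y^p-\theta V^p\le(2\theta|V|-\gamma(y))^+\le\min\{2\theta|V|,4\theta^2|V|^2/\gamma(y)\}.$$
Taking expectations gives the first claim. The Fourier transform of $\psi$ is supported in $[-1,1]$, so Bernstein's inequality gives $\int|\psi^{(j)}|\le\int\psi=1$ for all $j$. To obtain~\eqref{deriv}, we let the derivative along $h_1$ act on the $1$-Lipschitz function $M$, and the other derivatives on the density of $\theta V$.
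\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_minorant}]
We use the classical method of summing a Taylor series after a conformal change of variable. Let
$$z_0=1-r^{-1/2},\qquad\beta=\frac1{\artanh z_0}=\frac2{\log(2\sqrt r-1)}\le\min\Big\{2,\frac4{\log r}\Big\},\qquad\theta=6P\beta\delta.$$
Set $h=y-y_0$, $t=|h|/\delta$ and $F(w)=M_\theta(y_0+wh)$. By~\eqref{deriv}, $F$ extends to an entire function with $|F'(w)|\le|h|\exp(|\mathrm{Im}\,w|\,|h|_1/\theta)$. On the unit disc, write
$$F(\beta\artanh z)=\sum_{k\ge0}a_kz^k,\qquad\text{so that }M_\theta(y)=F(1)=\sum_{k\ge0}a_kz_0^k.$$
Each $a_k$ is a real polynomial in $h$ of degree at most $k$, with coefficients continuous in $y_0$.

Since $|\mathrm{Im}\artanh z|\le\arctan|z|\le|z|$, we have $|F'(\beta\artanh z)|\le\delta te^{|z|t/6}$. By Cauchy's estimate, the Taylor coefficients $b_l$ of this function satisfy $|b_l|\le\delta te^{Rt/6}R^{-l}$ for all $R\in(0,1]$. The derivative of $\artanh z$ is $1/(1-z^2)$, so $ka_k=\beta(b_{k-1}+b_{k-3}+\cdots)$. Hence
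$$|a_k|\le2\delta te^{Rt/6}R^{1-k},\qquad k\ge1,\ R\in(0,1].$$
Let $\Sigma=\sum_{k<r}a_kz_0^k$. If $t\le6r$, we take $R=1$ and use $e^{t/6}\le(1+t/r)^r$ to get
$$|F(1)-\Sigma|\le2\delta te^{t/6}\frac{z_0^r}{1-z_0}\le12\delta r^{3/2}e^{-\sqrt r}(1+t/r)^r.$$
If $t>6r$, we take $R=6r/t$. For $1\le k<r$, this gives $|a_k|\le12\delta r(et/(6r))^r$. The same bound holds for $|F(1)-a_0|\le\delta t$, so $|F(1)-\Sigma|\le12\delta r^22^{-r}(t/r)^r$. In both cases, $|F(1)-\Sigma|\le C_3\delta r^{-3}(1+t/r)^r$ for a universal constant $C_3$. We define
$$Q_{y_0}(y)=\Sigma-\frac{C_3\delta}{r^3}\sum_{p=1}^P\left[\Big(1+\frac{h^p}{r\delta}\Big)^r+\Big(1-\frac{h^p}{r\delta}\Big)^r\right].$$
As $r$ is even, the sum over $p$ lies between $(1+t/r)^r$ and $2P(1+t/r)^r$. This proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACI} A. Alfonsi, A. Cherchali and J. A. Infante Acevedo. Multilevel Monte-Carlo for computing the SCR with the standard formula and other stress tests. arXiv:2010.12651, 2020.
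\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{Proceedings of FOCS}, 2011.
\bibitem{BiKl} P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem{BDM} M. Broadie, Y. Du and C. C. Moallemi. Risk estimation via regression. \emph{Operations Research}, 63, 2015.
\bibitem{CaLo} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem{DMR} S. Dereich, T. M\"uller-Gronbach and K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240, 2006.
\bibitem{GiGo} M. B. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. \emph{Statistics and Computing}, 29, 2019.
\bibitem{GoJu} M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. \emph{Management Science}, 56, 2010.
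\bibitem{HJL} L. J. Hong, S. Juneja and G. Liu. Kernel smoothing for nested estimation with application to portfolio risk measurement. \emph{Operations Research}, 65, 2017.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\bibitem{Lub} D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. \emph{Surveys in Approximation Theory}, 3, 2007.
\bibitem{VKVK} R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{Proceedings of ICML}, 2019.
\bibitem{WWZ} W. Wang, Y. Wang and X. Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. \emph{Management Science}, 70, 2024.
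\end{thebibliography}

\end{document}
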